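\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{When risk aversion raises the SIS epidemic threshold\\ on locally tree-like regular expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network actSIS model, infection travels on a contact graph, news of infection travels on a communication graph, and nodes cut their contacts as their perceived risk grows. The mean-field epidemic threshold does not depend on the communication graph. We determine when this is true of the underlying stochastic process, for locally tree-like $d$-regular expanders as contact graphs and arbitrary regular communication graphs of fixed degree. Let $\Omega$ be the large-network limit of the average of $(d-1)^{-L}$ over communication edges, where $L$ is the contact distance between the ends of the edge. We prove that risk aversion raises the threshold if and only if $\Omega>0$, and that for small $\Omega$ the increase lies between two constant multiples of $\Omega$. This holds for every Lipschitz risk aversion strategy and every positive perception lag. For independent random regular graphs, we prove that the infection survives exponentially long at every rate that is supercritical without risk aversion.
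\end{abstract}

\section{Introduction}

People who hear of infections reduce their contacts, but those they hear from need not be those they meet. Bizyaeva, Ordorica Arango, Zhou, Levin and Leonard \cite{source} built this distinction into the network actSIS model, which extends \cite{zhou} to a pair of graphs, one for contact and one for communication. They showed that on regular graphs risk aversion lowers the uniform endemic level. They also showed that the onset of endemic infection is independent of the communication graph. In their equations, no choice of information sources lets risk aversion eliminate a disease that would otherwise persist.

When the nodes are individuals, these equations are a mean-field approximation, and the literature disagrees about their conclusion. Unchanged thresholds are found by mean-field analysis in \cite{paarporn} and, for pairwise contagion, in \cite{mancastroppa}. Approximations and simulations of related models indicate instead that awareness can stop an epidemic if the two networks overlap enough \cite{funk09,funk10,massaro}. Rigorous stochastic results are scarce, because behavioral feedback destroys monotonicity: one extra infection can prevent others. Paarporn et al.\ \cite{paarporn} proved that an epidemic with awareness is dominated by one without. For a single-network model in which individuals avoid infected neighbors, \cite{csw,heeszel} bound the critical values on lattices. Without behavior, the threshold of random regular graphs was identified in \cite{mv,ls}. We know of no earlier proof of how the relative position of two networks moves the stochastic SIS threshold.

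We answer this question for contact graphs that are locally tree-like $d$-regular expanders, a class that includes the random regular graphs simulated in \cite{source}. The communication graph is any regular graph of fixed degree, and it may be designed with full knowledge of the contact graph. The answer involves one number, the \emph{overlap} $\Omega$, in which a communication edge between individuals at contact distance $L$ has weight $(d-1)^{-L}$.

We make three contributions. First, we prove that risk aversion raises the threshold by at least a constant times $\Omega$ (Theorem~\ref{thm:ext}). The two graphs need not share a single edge. Second, for small $\Omega$ we prove a matching upper bound (Theorem~\ref{thm:pers}). Thus the threshold moves exactly when $\Omega$ does not vanish, and the shift is then of order $\Omega$ as long as $\Omega$ is small (Corollary~\ref{cor:law}). Third, for independent random regular graphs we prove exponentially long survival at every rate above the classical threshold, however strong the risk aversion (Theorem~\ref{thm:random}).

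The proofs borrow the covering-tree construction and the use of uninfected branches from \cite{pemantle,ms,mv,ls}, and tree-graph bounds from \cite{an}; see \cite{schonmann} for diagram estimates on trees. Strict inequalities between critical points are classically proved by local modification of a monotone model \cite{ag}. Our local modification shows only that one of two infections is prevented, without saying which. A second moment argument turns this into a bound of the correct order.

\section{Background}

\subsection{Notation and preliminaries}

Graphs are simple and undirected, on a set $\V$ of $N$ vertices, and are named by their adjacency matrices. The contact graph $A$ is $d$-regular with $d\ge3$, and $b=d-1$. It is a \emph{$\sigma$-expander}, $\sigma<1$, if its eigenvalues on $\one^\perp$ have modulus at most $\sigma d$. A sequence of graphs with $N\to\infty$ is \emph{locally tree-like} if, for each $r$, the fraction of vertices whose $r$-ball contains a cycle tends to zero. Random regular graphs have both properties with high probability \cite{friedman}.

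For functions on $\V$, or on directed edges, the mean $\bar f$, inner product $\langle f,f'\rangle$ and norm $\|f\|$ refer to the uniform probability measure. Let $\vec S_nf(e)$ be the average of $f$ over the endpoints of the non-backtracking paths of length $n\ge1$ that begin with the directed edge $e$. Then $\vec S_nA=b\vec S_{n+1}+\vec S_{n-1}$ for $n\ge2$. For $|\lambda|\le\sigma d$ the roots of $br^2-\lambda r+1$ lie in a compact subset of the open unit disk. Hence, as in \cite{abls}, there are $\theta<1$ and $C$, depending on $d,\sigma$, such that on a $\sigma$-expander
\begin{equation}
\|\vec S_nf\|\le C\theta^n\|f\|\qquad\text{whenever }\bar f=0. \label{eq:nb}
\end{equation}

Let $\T$ be the infinite $d$-regular tree, and let $\|\cdot\|_2$ denote the norm and the operator norm on $\ell^2(\T)$. A kernel on $\T$ is \emph{radial} if it depends only on distance. Radial kernels commute. The operator $S_n$ that averages over spheres of radius $n$ satisfies the standard bound $\|S_n\|_2\le(n+1)b^{-n/2}$. Put
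\[
g(x,y)=b^{-\dist(x,y)}.
\]
A uniform non-backtracking path of length $n$ from $x$ shares exactly $j$ edges with the path from $x$ to $y$ with probability at most $b^{-j}$. Summing over $j$ gives
\begin{equation}
(S_ng)(x,y)\le2b^{-\max\{n,\dist(x,y)\}},\qquad\text{and so}\qquad Jg\le2|J|\,g \label{eq:green}
\end{equation}
for every radial kernel $J\ge0$ with row sum $|J|$. Inequalities between kernels are entrywise.

\subsection{The stochastic SIS model on a tree}

The stochastic SIS model, or contact process, is built from Poisson recovery marks of rate $1$ at each vertex and Poisson arrows of rate $\beta$ on each directed edge \cite{liggett}. An \emph{open path} moves forward in time, may follow arrows, and avoids recovery marks. The infected set $\zeta^B_t$ consists of the vertices reached at time $t$ from $B$ at time $0$. Reversing time and arrows preserves the law of the construction; this is \emph{duality}. On $\T$ write
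\[
M_t(x,y)=\P(y\in\zeta_t^x),\qquad M_t=\sum_{n\ge0}\mu_t(n)S_n,\qquad m_t=\E|\zeta^x_t|=\sum_n\mu_t(n).
\]
The Markov property gives
\begin{equation}
M_{t+u}\le M_tM_u,\qquad M_t\le e^uM_{t+u},\qquad M_1(x,x')M_t(x',y)\le M_{t+1}(x,y). \label{eq:elem}
\end{equation}

Let $\beta_c$ be the critical rate for global survival on $\T$. We use two published facts.
\begin{itemize}
\item[(F1)] There is $\phi=\phi(\beta)$, with the sign of $\beta-\beta_c$, such that $e^{\phi t}\le m_t\le C_de^{\phi t}$, where $C_d$ depends only on $d$. At $\beta_c$ the process dies out \cite{ms,msz}, \cite[Part I, \S4]{liggett}.
\item[(F2)] If $\beta>\beta_c$, the process started at $x$ and confined to $x$ and one of its $d$ branches has expected size tending to infinity \cite[Proposition 2.2]{ls}.
\end{itemize}

We also use the tree-graph inequalities of \cite{an} in the following form. Write $\tilde M_t=M_{t+2}$. For integer times, and uniformly for $\beta\in[\beta_c,\beta_c+1]$,
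\begin{align}
\P(x\in\zeta^o_t,\ y\in\zeta^o_{t'})&\le C\sum_{k=0}^{\min(t,t')}\sum_wM_k(o,w)\tilde M_{t-k}(w,x)\tilde M_{t'-k}(w,y), \label{eq:tg2}\\
\P(x,y,z\in\zeta^o_t)&\le C\sum_{\rm cyc}\ \sum_{0\le k\le k'\le t}\ \sum_{w,w'}M_k(o,w)\tilde M_{t-k}(w,x)\tilde M_{k'-k}(w,w')\notag\\
&\hspace{12em}\times\tilde M_{t-k'}(w',y)\tilde M_{t-k'}(w',z), \label{eq:tg3}
\end{align}
where ``cyc'' permutes $x,y,z$ cyclically. To obtain these, follow each open path backward until it meets those already chosen. This gives a tree of disjoint open paths that branches at arrows. Integrate over these arrows, apply the BK inequality \cite{bg}, and round the branching times up using \eqref{eq:elem}. If one target lies on the path to another, the corresponding term is the one with its branch point at that target.

\section{Stochastic network actSIS Model}

Let the communication graph $\hat A=(\hat a_{jk})$ be $\hat d$-regular, $\hat d\ge1$. A state consists of an infected set $\xi\subseteq\V$ and perceived risks $s\in[0,1]^{\V}$. Infected vertices recover at rate $1$, which fixes the time unit. A healthy vertex $j$ is infected at rate
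\begin{equation}
\beta\,\alpha(s_j)\sum_ka_{jk}\one[k\in\xi],\qquad\text{where}\qquad \tau\dot s_j=-s_j+\frac1{\hat d}\sum_k\hat a_{jk}\one[k\in\xi] \label{eq:model}
\end{equation}
and $\tau>0$. Replacing each random variable by its mean gives the equations of \cite{source}. A \emph{risk aversion strategy} is a nonincreasing Lipschitz function $\alpha:[0,1]\to[0,1]$ with $\alpha(0)=1$ and $\alpha(s)<1$ for $s>0$. The saturating strategy of \cite{source,zhou} is an example. The \emph{overlap} of the two graphs is
\begin{equation}
\Omega=\frac1{N\hat d}\sum_{j,k}\hat a_{jk}\,(d-1)^{-\dist_A(j,k)}. \label{eq:omega}
\end{equation}

Unless stated otherwise, $A$ is a $\sigma$-expander and $\alpha$ is a risk aversion strategy. Positive constants $c,C$ depend only on $d,\hat d,\sigma,\alpha,\tau$, and subscripts show further dependence. Along a sequence of graph pairs, the infection is \emph{persistent at level $\eps$} if there is $c'>0$ such that, for large $N$ and every initial state with $\xi_0=\V$,
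\[
\P\big(|\xi_t|\ge\eps N\text{ for all }t\le e^{c'N}\big)\ge1-e^{-c'N}.
\]

We construct the process on a forest. The non-backtracking paths in $A$ that start at $o\in\V$ form a copy $\T_o$ of $\T$ with root $o$. Let $\F$ be the disjoint union of these trees, and let $\pi:\F\to\V$ map a path to its endpoint. Kernels vanish between different trees. Run the contact process construction on $\F$, and give each arrow an independent uniform label $U\in[0,1]$. Let $\eta_0$ be the set of roots in $\xi_0$. Recovery marks remove vertices from $\eta$. An arrow from $\eta$ to $x$ adds $x$ exactly when $\pi x\notin\pi\eta$ and $U\le\alpha(s_{\pi x})$, where $s$ is driven by $\xi=\pi\eta$. Then $(\xi,s)$ has the law \eqref{eq:model}, $|\xi_t|=|\eta_t|$, and $\eta_t\subseteq\zeta_t^{\xi_0}$.

For each edge of $\hat A$, fix a shortest contact path between its ends. An ordered pair $(x,y)$ in $\F$ is a \emph{link} if the path from $x$ to $y$ projects onto one of these paths, in either direction. The indicator $\Lambda(x,y)$ of links is a symmetric kernel with row sums $\hat d$. We identify functions on $\V$ with their lifts to $\F$. In particular,
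\[
\omega(x)=\frac1{\hat d}\sum_y\Lambda(x,y)g(x,y)\quad\text{satisfies}\quad 0\le\omega\le1,\quad\bar\omega=\Omega .
\]
Reversing a path exchanges its root and its endpoint. So if $\Psi\ge0$ depends only on the projections of the paths between its arguments, we may \emph{re-root} the sum:
\begin{equation}
\sum_{o\in\V}\ \sum_{x,y\in\T_o}\Lambda(x,y)\Psi(o,x,y)=\sum_{x\in\V}\ \sum_{y\in\T_x}\Lambda(x,y)\sum_{o\in\T_x}\Psi(o,x,y). \label{eq:reroot}
\end{equation}
For the same reason $M_t$ acts on functions on $\V$ as a symmetric matrix with row sums $m_t$.

\section{Theoretical results for the general model}

The results of this section do not use the monotonicity of $\alpha$. We begin with estimates for the contact process near $\beta_c$, whose proofs are in the Appendix. Define the \emph{crowding} of $x$ in $B$ by $\chi(x,B)=\sum_{z\in B}g(x,z)^{2/3}$, and note that $g(x,\cdot)^{2/3}\in\ell^2(\T)$.

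\begin{lemma}[Near-critical estimates on the tree]\label{lem:tree}
There are $\gamma_0\in(0,1]$ and $\kappa>0$ such that the following hold for $\beta=\beta_c+\gamma$, $0\le\gamma\le\gamma_0$.
\begin{itemize}
\item[1)] $\|M_t\|_2\le Ce^{-\kappa t}$ and $\sum_n\mu_t(n)\theta^n\le Ce^{-\kappa t}$.
\item[2)] $\sum_{t=0}^{T-a}M_tM_{t+a}\le Cm_T^2\,g$ for all integers $0\le a\le T$.
\item[3)] If $\gamma=0$, then $\zeta^x_t$ and $\zeta^y_t$ intersect at some integer time $t\le T$ with probability at least $cg(x,y)-Ce^{-\kappa T}$.
\item[4)] If $\gamma=0$, then for every $f\ge0$ and integer $t$,
\[
\sum_{o\in\T}\E\Big[\sum_{z\in\zeta_t^o}f(z);\ x,y\in\zeta_t^o\Big]\le C\|f\|_2\,g(x,y).
\]
In particular $\sum_o\P(x,y\in\zeta_t^o)\le Cg(x,y)$.
\item[5)] If $\gamma=0$, $x\in B$ and $\chi(x,B)\le K$, then $\E|\zeta^x_t\setminus\zeta_t^{B\setminus\{x\}}|\ge c_K$ for all $t\ge0$.
\item[6)] $c\gamma\le\phi\le C\gamma$.
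\end{itemize}
\end{lemma}

We decrease $\kappa$ and $\gamma_0$ so that $\kappa,\phi\le1/(2\tau)$. By \eqref{eq:nb} and part 1), every function $f$ on $\V$ satisfies
\begin{equation}
\|M_tf-m_t\bar f\|\le Ce^{-\kappa t}\|f\|. \label{eq:mix}
\end{equation}
Parts 3) and 4) explain the weights in \eqref{eq:omega}. Even when infection is rare, a vertex at distance $L$ from an infected one is infected with probability of order $b^{-L}$, through a common ancestor. The mean-field equations discard this correlation.

\begin{lemma}[Infected links]\label{lem:links}
Let $0\le\gamma\le\gamma_0$. For integers $0\le a\le T$ with $T\ge1$, put
\[
Q_{a,T}(o)=\sum_{t=0}^T\sum_{x,y}\Lambda(x,y)\,\P(x\in\zeta^o_{t+a},\ y\in\zeta^o_t).
\]
Then $\langle f,Q_{a,T}\rangle\le Cm_T^5\big(\bar f\,\Omega T+(\bar f\,\Omega)^{1/2}\big)$ for all $f:\V\to[0,1]$.
\end{lemma}
\begin{proof}
By \eqref{eq:tg2}, $Q_{a,T}\le C\sum_{k=0}^TM_kq$, where $q(w)=\sum_{u=0}^T(\tilde M_{u+a}\Lambda\tilde M_u)(w,w)$. Lemma~\ref{lem:tree}(1) gives $q\le C$. Re-rooting and Lemma~\ref{lem:tree}(2) give $\bar q\le Cm_{2T+2}^2\Omega\le Cm_T^4\Omega$. Since $\|f\|^2\le\bar f$ and $\|q\|^2\le C\bar q$, \eqref{eq:mix} yields
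$\langle f,M_kq\rangle\le m_k\bar f\bar q+Ce^{-\kappa k}(\bar f\bar q)^{1/2}$. Sum over $k$.
\end{proof}

\begin{lemma}[Growth implies persistence]\label{lem:growth}
Fix $\beta,T>0$ and $\eps\in(0,1)$, and take any sequence of regular graph pairs with degrees $d,\hat d$. Suppose that for large $N$, every initial state with $|\xi_0|=\lceil\eps N\rceil$ has $\E|\xi_T|\ge2|\xi_0|$. Then the infection is persistent at level $\eps/m^*$, where $m^*=\sup_{u\le T}m_u$.
\end{lemma}
\begin{proof}
Start from such a state, and let $X_t$ be the conditional expectation of $|\xi_T|$ given the process up to time $t$. Couple two copies of \eqref{eq:model} so that they jump together whenever possible. Since $\alpha$ is Lipschitz and the degrees are bounded, the mean of $|\xi\triangle\xi'|+\sum_j|s_j-s_j'|$ grows at most at an exponential rate $C_\beta$. Hence the jumps of the martingale $X$ are at most $\Delta=e^{C_\beta T}$. It has finite variation and jumps at rate at most $(1+\beta d)N$, so its predictable quadratic variation is at most $v=(1+\beta d)NT\Delta^2$. Bernstein's inequality \cite[Lemma 2.1]{geer} states that
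\[
\P\Big(\sup_{t\le T}|X_t-X_0|\ge x\Big)\le2e^{-x^2/(2v+2\Delta x)}.
\]
Thus, outside an event of exponentially small probability, $X_t\ge\frac32|\xi_0|$ on $[0,T]$. Since $X_t\le m^*|\xi_t|$, this gives $|\xi_t|\ge\eps N/m^*$ on $[0,T]$, and $|\xi_T|>|\xi_0|$.

Now start from $\xi_0=\V$. The size $|\xi_t|$ changes by unit steps. Begin a trial of duration $T$ whenever it equals $\lceil\eps N\rceil$ and no trial is running. At most $1+e^{c'N}/T$ trials begin before time $e^{c'N}$. For small $c'$, the strong Markov property and a union bound finish the proof.
\end{proof}

\section{Risk aversion and the epidemic threshold}

We first isolate the property of risk aversion that forces extinction. Put $s_*=(1-e^{-1/(2\tau)})/\hat d$. For each link $(x,y)$ choose a neighbor $x'\ne y$ of $x$. For an integer $t\ge1$, let $F_t(x,y)$ be the event that exactly three marks or arrows touch $\{x,x',y\}$ during $[t-1,t]$, all after time $t-\frac12$ and in this order:
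\begin{center}
an arrow $x\to x'$, \quad a recovery mark at $x$, \quad an arrow $x'\to x$ with label $U>\alpha(s_*)$.
\end{center}
At rate $\beta_c$ this event has probability at least $c$. On it, a contact process that contains $x,y$ at time $t-1$ contains them at time $t$. The risk-averse process cannot contain both at time $t$. Indeed, if $y\in\eta_t$, then $y$ was infected throughout $[t-1,t]$. So $s_{\pi x}\ge s_*$ after time $t-\frac12$, and the last arrow fails.

Take the construction on $\F$ at rate $\beta_c$, adapted to a filtration $(\mathcal F_t)$ such that its part after time $t$ is independent of $\mathcal F_t$. Let $\zeta=\zeta^{\V}$ start from all roots. An adapted process $\eta_t\subseteq\zeta_t$ is \emph{admissible} if:
\begin{itemize}
\item[(A1)] for $t\le t'$, every point of $\eta_{t'}$ is reached by an open path from $\eta_t$;
\item[(A2)] on $F_t(x,y)$, the vertices $x$ and $y$ are not both in $\eta_t$.
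\end{itemize}

\begin{lemma}[Admissible processes decay]\label{lem:adm}
For each $\eps\in(0,1)$ there is an integer $T\in[1/\eps,\,C_\eps/\Omega]$ such that every admissible process has $\E|\eta_T|\le\eps N$.
\end{lemma}
\begin{proof}
Throughout, $1\le m_t\le C$. Let $\ell=\lceil K/\Omega\rceil$, where $K=K(\eps)\ge1$ is chosen below. Put $t_i=4\ell i$ and $T=t_I$, where $I\ge1/\eps$ is an integer. Suppose that $\E|\eta_T|>\eps N$. By (A1), $\E|\eta_t|\ge c\eps N$ for all $t\le T$.

Let $Z_i$ be the set reached at time $T$ from $\eta_{t_i}$. By (A1) these sets decrease, and $\E|Z_0|\le CN$. We will show that
\begin{equation}
\E|Z_i\setminus Z_{i+1}|\ge c_\eps N\qquad(0\le i<I), \label{eq:loss}
\end{equation}
with $c_\eps$ independent of $I$. This is a contradiction once $I$ is large in terms of $\eps$. Fix $i$, and let $\zeta'_u\subseteq\zeta_{t_i+u}$ be the set reached at time $t_i+u$ from $\eta_{t_i}$.

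\emph{Step 1: $\zeta'$ spreads over the contact graph.} Call a directed edge \emph{free} for a finite set $B\subset\T$ if it leads from a point of $B$ into a branch containing no point of $B$. These branches are disjoint. There are at least $(d-2)|B|$ of them, because the degrees of the points of $B$ in the subtree spanned by $B$ sum to at most $2|B|$; compare \cite{pemantle}.

Let $\psi(e)$ be the expected number of free edges of $\eta_{t_i}$ that project to $e$. Then $\psi\le m_{t_i}\le C$ and $\bar\psi\ge c\eps$. In each free branch, count only the vertices infected from the tail of its free edge. This shows that $\E|\zeta'_r\cap\pi^{-1}v|\ge q_r(v)$, where $q_r$ is defined by
\[
\langle q_r,f\rangle=\sum_{n\ge1}\mu_r(n)\langle\psi,\vec S_nf\rangle .
\]
By \eqref{eq:nb} and Lemma~\ref{lem:tree}(1), for $r\ge\ell$ and $K$ large,
\begin{equation}
\bar q_r=(m_r-\mu_r(0))\bar\psi\ge c\eps,\qquad\|q_r-\bar q_r\|\le Ce^{-\kappa r}. \label{eq:spread}
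\end{equation}

\emph{Step 2: $\zeta'$ contains many links.} Let $u\in[2\ell,3\ell]$ be an integer. For a link $(x,y)$, run the dual processes backward from $x$ and $y$ at time $t_i+u$. Let $\nu_k(w;x,y)$ be the probability that $k$ is the first integer time at which they intersect, and that a uniformly chosen common vertex is $w$. This event is independent of $\zeta'_{u-k}$. If it occurs and $w\in\zeta'_{u-k}$, then $x,y\in\zeta'_u$.

The function $\nu_k(w)=\sum_{x,y}\Lambda(x,y)\nu_k(w;x,y)$ depends only on $\pi w$, and $\nu_k\le\hat dm_k\le C$. Re-rooting and Lemma~\ref{lem:tree}(3) give $\sum_{k\le\ell}\bar\nu_k\ge c\Omega-Ce^{-\kappa\ell}$. By \eqref{eq:spread}, the expected number of links with both ends in $\zeta'_u$ is at least
\[
N\sum_{k\le\ell}\langle\nu_k,q_{u-k}\rangle\ge N(c\eps\Omega-Ce^{-\kappa\ell}).
\]
Since $e^{-\kappa\ell}\le\Omega/(\kappa K)$, we can fix $K$ so that this is at least $c\eps\Omega N$.

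\emph{Step 3: infected links cause losses.} For a link $(x,y)$ and an integer $t\in(t_i+2\ell,t_i+3\ell]$, call $j=(x,y,t)$ a \emph{conflict} if
\[
x,y\in\zeta'_{t-1-t_i},\qquad F_t(x,y)\text{ occurs},\qquad\chi(x,\zeta_t)\le K',\quad\chi(y,\zeta_t)\le K'.
\]
For each $t$, the first two conditions hold for at least $c\eps\Omega N$ links in expectation. By Markov's inequality, \eqref{eq:reroot} and Lemma~\ref{lem:tree}(4), the crowding conditions remove at most $C\Omega N/K'$ of them. Fix $K'=K'(\eps)$ large. As $\Omega\ell\ge1$, the expected number of conflicts is at least $c\eps N$.

By (A2), each conflict has a vertex $z_j\in\{x,y\}$ outside $\eta_t$; take $z_j=x$ if both qualify. Let $D_j$ be the set of vertices reached at time $T$ from $(z_j,t)$ and from no other point of $\zeta_t$. Since $z_j\in\zeta'_{t-t_i}$, we have $D_j\subseteq Z_i$. Every point of $Z_{i+1}$ is reached from $\eta_t\subseteq\zeta_t\setminus\{z_j\}$, so $D_j\subseteq Z_i\setminus Z_{i+1}$. The conflict and $z_j$ are $\mathcal F_t$-measurable, and Lemma~\ref{lem:tree}(5) gives $c_\eps\le\E[\,|D_j|\mid\mathcal F_t]\le C$. Therefore
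\begin{equation}
\E\sum_j|D_j|\ge c_\eps N. \label{eq:first}
\end{equation}

\emph{Step 4: the losses overlap little.} Let $j,j'$ be conflicts at times $t\le t'$ with $D_j\cap D_{j'}\neq\emptyset$. Some point of $\zeta_t$ reaches $(z_{j'},t')$, and by the definition of $D_j$ this point is $z_j$. Bounding $|D_j\cap D_{j'}|$ by $|D_{j'}|$ and conditioning on $\mathcal F_{t'}$ gives
\[
\E\sum_{j,j'}|D_j\cap D_{j'}|\le C\sum_t\sum_{x,y}\Lambda(x,y)\,\E[\,Y_{x,t};\ x,y\in\zeta_t].
\]
Here $Y_{x,t}$ counts the integers $u\in[0,\ell]$ and links $(v,w)$ such that $(x,t)$ reaches $(v,t+u)$ and $w\in\zeta_{t+u}$. Either $(x,t)$ also reaches $(w,t+u)$, or $w$ is reached from $\zeta_t$ by a disjoint path. By the BK inequality,
\[
\E[Y_{x,t}\mid\mathcal F_t]\le Q_{0,\ell}(x)+\sum_{z\in\zeta_t}f_x(z),\qquad f_x(z)=\sum_{u\ge0}(M_u\Lambda M_u)(x,z).
\]
Lemma~\ref{lem:tree}(1) gives $\|f_x\|_2\le C$. Now apply \eqref{eq:reroot}, Lemma~\ref{lem:tree}(4), and Lemma~\ref{lem:links} with $f=\omega$:
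\begin{equation}
\E\sum_{j,j'}|D_j\cap D_{j'}|\le C\ell N\big(\langle\omega,Q_{0,\ell}\rangle+\Omega\big)\le C\ell N(\Omega^2\ell+\Omega)\le CK^2N. \label{eq:second}
\end{equation}
By Cauchy--Schwarz, $\E|\bigcup_jD_j|\ge(\E\sum_j|D_j|)^2/\E\sum_{j,j'}|D_j\cap D_{j'}|$. So \eqref{eq:first} and \eqref{eq:second} prove \eqref{eq:loss}.
\end{proof}

\begin{theorem}[Overlap raises the threshold]\label{thm:ext}
Let $A$ be a $d$-regular $\sigma$-expander, $\hat A$ any $\hat d$-regular graph, and $\alpha$ a risk aversion strategy. There are $c,C>0$, depending only on $d,\hat d,\sigma,\alpha,\tau$, such that if $\beta\le\beta_c+c\Omega$, then from every initial state
\[
\E|\xi_t|\le CNe^{-c\Omega t}\qquad(t\ge0).
\]
\end{theorem}
\begin{proof}
Take $\eps$ small, to be fixed below, and $T$ from Lemma~\ref{lem:adm}. Put $\gamma=\max(\beta-\beta_c,0)$, and let $M_t,m_t$ refer to rate $\beta_c+\gamma$. If $\gamma\le c_\eps\Omega$, then $\gamma\le\gamma_0$ and $\gamma T\le\eps$. Lemma~\ref{lem:tree}(6) then gives $m_t\le C$ for $t\le2T$.

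Build $\eta$ from \emph{basic} arrows of rate $\beta_c$ and \emph{extra} arrows of rate $\gamma$. If $\beta<\beta_c$, let $\eta$ ignore each basic arrow independently with probability $1-\beta/\beta_c$. Call an infection basic if its entire chain of transmissions used basic arrows. The basic infections satisfy (A1) for the basic construction. They also satisfy (A2): a basic infection at $y$ on $F_t(x,y)$ began before time $t-1$, so the argument preceding (A1) applies. The expected number of other infections in one tree at time $T$ is at most $\gamma d\int_0^Tm_tm_{T-t}\,dt\le C\eps$.

Let $\Phi(o)\le C$ be the supremum of $\E|\eta_T\cap\T_o|$ over initial states in which $o$ is infected. Choose one such state for each $o$, run $N$ independent copies of the construction, and keep only the tree $\T_o$ from copy $o$. The basic infections in the retained trees form an admissible process. Taking the supremum over the chosen states gives $\bar\Phi\le C\eps$, and hence $\|\Phi\|\le C\sqrt\eps$.

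Let $p_t(v)=\P(v\in\xi_t)$. Restarting the construction at time $t$ gives $\bar p_{t+T}\le\langle\Phi,p_t\rangle$ and $p_{t+u}\le M_up_t$. By \eqref{eq:mix},
\[
\|p_{t+2T}\|\le m_T\,\bar p_{t+T}+Ce^{-\kappa T}\|p_{t+T}\|\le C\big(\sqrt\eps+e^{-\kappa/\eps}\big)\|p_t\|.
\]
Fix $\eps$ so that the last factor is at most $\frac12$. Since $T\le C_\eps/\Omega$, the theorem follows.
\end{proof}

Theorem~\ref{thm:ext} holds for every $N$ and does not require $A$ to be locally tree-like. We next show that its order in $\Omega$ cannot be improved.

\begin{theorem}[Overlap limits the gain]\label{thm:pers}
Let $A_N$ be locally tree-like $d$-regular $\sigma$-expanders, $\hat A_N$ any $\hat d$-regular graphs, $\Omega_N$ their overlaps, and $\alpha$ a risk aversion strategy. There are $c,C,\gamma_0>0$, depending only on $d,\hat d,\sigma,\alpha,\tau$, with the following property. If $\beta=\beta_c+\gamma$ is fixed, $0<\gamma\le\gamma_0$, and $\gamma\ge C\Omega_N$ for large $N$, then the infection is persistent at level $c\gamma$.
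\end{theorem}
\begin{proof}
We will choose constants $t_0,K,c_1$ in that order. Let $T=\lceil K/\gamma\rceil$. Take any initial state whose infected set $B$ has size $\lceil c_1\gamma N\rceil$, and put $\eps=|B|/N$.

For $o\in B$, let $G_o$ be the event that the root $o$ has no recovery mark and no outgoing arrow during $[0,t_0]$. Its probability is $P_0=e^{-(1+\beta d)t_0}$. An arrow from $\eta$ to $x\notin\eta$ is \emph{rejected} if it does not add $x$. Let $R_o$ count the rejected arrows in $\T_o$ during $[t_0,T]$. On $G_o$, each point of $\zeta^o_T\setminus\eta_T$ is reached from the head of one of them. By (F1),
\begin{equation}
\E|\xi_T|\ge P_0\,m_{T-t_0}|B|\,(1-C_dR),\qquad R=\frac1{|B|}\sum_{o\in B}\E[R_o\mid G_o]. \label{eq:duh}
\end{equation}
Since $1-\alpha(s)\le Cs$, an arrow into $x$ at time $t$ is rejected with conditional probability at most
\[
\sum_{y\in\zeta^B_t,\ y\ne x}\one[\pi y=\pi x]+Ce^{-t/\tau}+C\int_0^te^{-(t-u)/\tau}\sum_{y\in\zeta^B_u}\hat a_{\pi x,\pi y}\,du .
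\]
We integrate this bound over all arrows leaving $\zeta^o$, and split $R$ into four parts.

\emph{Initial perception.} The middle term contributes at most $C\int_{t_0}^Tm_{t-t_0}e^{-t/\tau}dt\le Ce^{-t_0/\tau}$.

\emph{Vertices $y$ in other trees.} The contact processes in different trees are independent. By \eqref{eq:mix}, $\rho(t):=\|M_t\one_B\|/\sqrt\eps\le Ce^{-\kappa t}+Cm_T\sqrt\eps$ for $t\le T$. By Cauchy--Schwarz, this part is at most
\[
C\int_{t_0}^T\rho(t-t_0)\Big(\rho(t)+\int_0^te^{-(t-u)/\tau}\rho(u)\,du\Big)dt\le C\big(e^{-\kappa t_0}+m_T\sqrt\eps+m_T^2\eps T\big).
\]

\emph{Links $(x,y)$ in $\T_o$.} Remove the conditioning on $G_o$ at the cost of a factor $1/P_0$. For $u\le t$ and a neighbor $z$ of $x$, Harris' inequality gives
\[
\P(z\in\zeta_t^o,\ y\in\zeta_u^o)\le C\,\P(x\in\zeta^o_{\lceil t\rceil+1},\ y\in\zeta^o_{\lceil u\rceil}).
\]
By Lemma~\ref{lem:links}, this part is at most
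\[
\frac C{P_0\eps}\sum_{a=0}^{T+1}e^{-a/\tau}\langle\one_B,Q_{a,T+1}\rangle\le\frac{Cm_T^5}{P_0}\Big(\Omega_NT+\sqrt{\Omega_N/\eps}\Big).
\]

\emph{Other pairs $(x,y)$ in $\T_o$.} Let $W$ be the number of vertices visited by $\zeta^o$ up to time $T$. Its law does not depend on $N$, and $\E W^2<\infty$ by comparison with a pure birth process. If $W\le r$ and the $3r$-ball around $o$ in $A_N$ is a tree, then no such pair contributes, because contact geodesics between the relevant vertices are unique. So this part is at most
\[
\frac{CT}{P_0}\Big(\E[W^2;W>r]+\frac{\#\{o:\text{the $3r$-ball around $o$ is not a tree}\}}{|B|}\,\E W^2\Big).
\]
Letting $N\to\infty$ and then $r\to\infty$ shows that it is $o(1)$, uniformly in the initial state.

Choose $t_0$ so that the terms exponentially small in $t_0$ sum to at most $1/(8C_d)$. By Lemma~\ref{lem:tree}(6), $m_{T-t_0}\ge e^{c(K-t_0)}$ and $m_T\le Ce^{CK}$ for $K\geq t_0+1$. Choose such a $K$ with $P_0m_{T-t_0}\ge4$ for all $\gamma\le\gamma_0$. Next choose $c_1$ so that the remaining terms from other trees sum to at most $1/(8C_d)$. Finally, the part from links is at most $1/(8C_d)$ if $\Omega_N/\gamma$ is below a constant. For large $N$ we get $R\le1/(2C_d)$, and \eqref{eq:duh} gives $\E|\xi_T|\ge2|B|$. Lemma~\ref{lem:growth} applies with $m^*\le Ce^{CK}$.
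\end{proof}

Define the \emph{epidemic threshold} $\beta^*$ of a sequence of graph pairs as the infimum of the rates $\beta$ for which the expected extinction time, maximized over initial states, is not $O(\log N)$. For $\beta<\beta_c$, (F1) gives $\E|\xi_t|\le CNe^{\phi t}$ with $\phi<0$, so $\beta^*\ge\beta_c$ always. If $\alpha\equiv1$, the last proof has no perception terms and needs no condition on $\Omega_N$. Thus $\beta_c$ is the threshold without risk aversion, as is known for random regular graphs \cite{mv,ls}.

\begin{corollary}[Overlap law]\label{cor:law}
Let $A_N,\hat A_N,\alpha$ be as in Theorem~\ref{thm:pers}, and suppose $\Omega_N\to\Omega$.
1) $\beta^*>\beta_c$ if and only if $\Omega>0$. Equivalently, for some fixed $L$, a non-vanishing fraction of communication edges join vertices at contact distance at most $L$.
2) There are $c,C,\Omega_0>0$, depending only on $d,\hat d,\sigma,\alpha,\tau$, such that
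\[
c\,\Omega\le\beta^*-\beta_c\le C\,\Omega\qquad\text{whenever }\Omega<\Omega_0 .
\]
The lower bound holds for all $\Omega$.
\end{corollary}
\begin{proof}
If $\Omega>0$ and $\beta<\beta_c+c\Omega$, Theorem~\ref{thm:ext} gives extinction in expected time $O(\log N)$. If $\Omega<\Omega_0:=\gamma_0/C$, Theorem~\ref{thm:pers} gives persistence for every $\gamma\in(C\Omega,\gamma_0]$. This proves 2) and the first claim of 1). If $f_{N,L}$ is the fraction of communication edges of contact length at most $L$, then $f_{N,L}b^{-L}\le\Omega_N\le f_{N,L}+b^{-L}$, which gives the equivalence.
\end{proof}

For example, suppose a fraction $f$ of the communication edges have contact length $L$, and the lengths of the others diverge. The shift is then of order $f(d-1)^{-L}$ whenever this is small, with constants independent of $f$ and $L$. The case $L=1$ gives a shift linear in the fraction of shared edges. Each further step between an individual and a source of information divides the value of that source by $d-1$, up to these constants.

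\section{Random networks and Future Work}

The process is not known to be monotone in $\beta$, so Theorem~\ref{thm:pers} says nothing about $\beta>\beta_c+\gamma_0$. For independent random regular graphs, we can treat all supercritical rates.

\begin{theorem}[Independent networks]\label{thm:random}
Let $A_N$ and $\hat A_N$ be independent uniform random regular graphs of fixed degrees $d\ge3$ and $\hat d\ge1$. For every risk aversion strategy, $\tau>0$ and $\beta>\beta_c$, the infection is persistent at a positive level on a set of graph pairs whose probability tends to one.
\end{theorem}
\begin{proof}
Choose $t_0$ with $\beta'=\beta\alpha(e^{-t_0/\tau})>\beta_c$. Let $Y$ be the first $r$ levels of one branch at a vertex $o\in\T$, and let $o_1\in Y$ be the neighbor of $o$. Call an arrow \emph{safe} if its label is at most $\alpha(e^{-t_0/\tau})$. With a probability that does not depend on $r$, the following occur: $o$ does not recover before $t_0+1$, it sends a safe arrow to $o_1$ during $[t_0,t_0+1]$, and $o_1$ does not recover in that interval. Safe arrows have rate $\beta'$. By (F2) and monotone convergence, we can fix $T$ and $r$ so that this event, followed by safe arrows inside $Y$, infects at least $5$ vertices of $Y$ at time $T$ in expectation.

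Put $D=d+\hat d$, take $R>r+1$ large, and let $\vartheta=D^{-R-1}/4$. In two independent configuration models, the probability that some $k\le N/4$ vertices span more than $(1+\vartheta)k$ edges of the multigraph $A+\hat A$ is at most
\[
\binom Nk\binom{Dk}{n}\Big(\frac{Ck}N\Big)^{n}\le\big(C(k/N)^\vartheta\big)^k,\qquad n=\lceil(1+\vartheta)k\rceil .
\]
Both graphs are simple with probability bounded below. So for some $\eps'>0$, with high probability no set of $k\le\eps'N$ vertices spans that many edges. Assume this, and take $\eps<\eps'D^{-R-1}$.

Let the initial infected set $B$ have size $\lceil\eps N\rceil$, and let $H$ be its $R$-neighborhood in $A+\hat A$. Then $|H|\le D^{R+1}|B|$. A breadth-first spanning forest of $H$ rooted at $B$ has $|H|-|B|$ edges, so $H$ spans at most $\frac54|B|$ other edges. There are $d|B|$ contact half-edges at $B$. Each end of a non-forest edge spoils at most one of them, either by being that half-edge or by lying in the subtree below it. At least $(d-\frac52)|B|\ge|B|/2$ remain. They carry disjoint complete trees of depth $R$, each joined to the rest of $A+\hat A$ only through its first edge and its last level.

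In each such tree, the vertices reached from the root in at most $r$ contact steps form a copy of $Y$. Their communication neighbors are at contact distance at least $R-r-1$ from $B$. The probability that one of these neighbors is infected by time $T$ is at most $\hat d|Y|\sum_{n\ge R-r-1}(\beta dT)^n/n!$, which is below $1/|Y|$ for large $R$. Otherwise $s_v(t)\le e^{-t_0/\tau}$ for all $v\in Y$ and $t\in[t_0,T]$. Constructing the process directly on $A$, no safe arrow into $Y$ is then blocked. Hence $\E|\xi_T\cap Y|\ge4$ and $\E|\xi_T|\ge2|B|$. Apply Lemma~\ref{lem:growth}.
\end{proof}

Several questions remain open. We have not proved persistence at all large $\beta$ for arbitrary communication graphs, nor an upper bound on $\beta^*$ when $\Omega\ge\Omega_0$. The constants in Corollary~\ref{cor:law} are not explicit. On lattices and other clustered contact graphs, we expect $(d-1)^{-L}$ to be replaced by the pair correlation of the critical contact process, possibly with a nonlinear law for the shift.

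\section{Discussion}

On locally tree-like regular expanders, the conclusion of \cite{source} that communication does not affect the epidemic threshold carries over to individuals exactly when the overlap vanishes. Independent random networks are of this kind, and there no risk aversion strategy prevents long survival of a supercritical disease. Positive overlap always raises the threshold, and small overlap raises it by an amount of the same order. The strength and speed of the response change only the constants. Whether there is any gain depends on how close the sources of information are in the contact network.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{lem:tree}}

\emph{Part 1).} At $\beta_c$, (F1) gives $\mu_t(n)\to0$ for each $n$, and $\sum_n\mu_t(n)\le C$. Since $\|S_n\|_2\to0$, we have $\|M_{t_1}\|_2<\frac12$ for some $t_1$. Increasing $\beta$ changes this norm by at most the change in $m_{t_1}$, so the inequality persists for small $\gamma$. The first bound now follows from \eqref{eq:elem}. By Cauchy--Schwarz,
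\[
\sum_n\mu_t(n)\theta^n\le Cb^{r/2}e^{-\kappa t}+m_t\theta^r\qquad(r\ge0).
\]
Take $r=\kappa t/\log b$. The bound $\phi\le t^{-1}\log m_t$ shows that $\phi\to0$ as $\gamma\downarrow0$. So the second bound holds after decreasing $\gamma_0$ and $\kappa$.

\emph{Part 2).} We first prove
\begin{equation}
\sum_{t=0}^TM_t\le Cm_T\,g. \label{eq:occ}
\end{equation}
Let $H$ be the least constant with $\sum_{t\le T}M_t\le Hg$. It is finite because this kernel is radial and has finite row sums. Let $\Theta$ count the integers $t\le T$ with $y\in\zeta_t^x$. The vertices at a given distance $n\ge1$ from $x$ root disjoint subtrees. Once such a vertex is infected, its subtree holds at least $1/d$ infections at time $T$ in expectation, by symmetry and $m_u\ge1$. Hence $\P(\Theta>0)\le Cm_Tg(x,y)$.

By \eqref{eq:tg2}, $\E\Theta^2\le CH\,(gJ)(x,y)$, where $J$ is the entrywise square of $\sum_{u\ge0}M_u$. Part 1) gives $|J|\le C$, so $\E\Theta^2\le CHg(x,y)$ by \eqref{eq:green}. The inequality $(\E\Theta)^2\le\P(\Theta>0)\,\E\Theta^2$, for all $x,y$, gives $H^2\le Cm_TH$. This proves \eqref{eq:occ}.

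Now let $H'<\infty$ be the least constant with $\sum_{t=0}^{T-a}M_tM_{t+a}\le H'g$ for all $0\le a\le T$. Let $\tilde\zeta$ be an independent contact process, and put
\[
X_t=|\zeta_t^x\cap\tilde\zeta^y_{t+a}|,\qquad\Theta'=\sum_{t=0}^{T-a}X_t .
\]
Then $\E X_t=(M_tM_{t+a})(x,y)$. Apply \eqref{eq:tg2} to each of the two processes. This gives
\[
\E\Theta'^2\le C\sum_{i,i',j,j'\ge0}\ \sum_k\big(M_k\,J_{ii'jj'}\,M_{k+a+i-j}\big)(x,y),
\]
where both time indices lie in $[0,T]$, and $J_{ii'jj'}$ is the entrywise product of $\tilde M_i\tilde M_j$ and $\tilde M_{i'}\tilde M_{j'}$. By Cauchy--Schwarz and part 1), $|J_{ii'jj'}|\le Ce^{-\kappa(i+i'+j+j')}$. Radial kernels commute, so \eqref{eq:green} gives
\begin{equation}
\E\Theta'^2\le CH'g(x,y). \label{eq:meet2}
\end{equation}
By duality, $\P(X_t>0)=M_{2t+a}(x,y)$. Using \eqref{eq:occ},
\[
(\E\Theta')^2\le\sum_t\P(X_t>0)\sum_t\E X_t^2\le Cm_{2T}H'g(x,y)^2.
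\]
Thus $H'\le Cm_{2T}\le Cm_T^2$.

\emph{Part 3).} An open path that leaves the ball of radius $n$ uses an arrow from its boundary sphere. Therefore
\[
1\le m_t\le\sum_{k\le n}\mu_t(k)+\beta d\int_0^t\mu_u(n)\,m_{t-u}\,du .
\]
Letting $t\to\infty$ gives $\int_0^\infty\mu_u(n)\,du\ge c$ for every $n$. By \eqref{eq:elem},
\[
\sum_tM_tM_t\ge\sum_tM_{2t}\ge c\int_0^\infty M_u\,du\ge cg.
\]
At $\beta_c$ the bound \eqref{eq:meet2} is uniform in $T$. With $a=0$ and $T=\infty$, Cauchy--Schwarz gives $\P(\Theta'>0)\ge cg(x,y)$. By part 1), times after $T$ contribute at most $Ce^{-\kappa T}$ to this probability. Until they first intersect, $(\zeta^x,\zeta^y)$ and $(\zeta^x,\tilde\zeta^y)$ have the same transition rates. After that, a common vertex of $\zeta^x$ and $\zeta^y$ stays infected until the next integer time with probability at least $e^{-1}$.

\emph{Part 4).} Use \eqref{eq:tg3}. The sum over $o$ contributes at most $C$. If the line to $z$ branches off at time $t-u$, then part 1) bounds its sum against $f$ by $Ce^{-\kappa u}\|f\|_2$, uniformly in the branch point.

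If $z$ branches off first, summing over its branch point leaves at most $C\sum_{v}(\tilde M_v\tilde M_v)(x,y)$. If it branches off second, what remains is at most $\sum_v(\tilde M_{v+u}\tilde M_v\tilde M_u)(x,y)$. By part 2) and \eqref{eq:green}, both are at most $Cg(x,y)$, uniformly in $u$. Sum over $u$. The last claim is the case $f=\one_{\{x\}}$.

\emph{Part 5).} By part 4) and duality, $\E|\zeta_t^x\cap\zeta_t^y|\le Cg(x,y)$ for integer $t$. Rounding up extends this to real $t$. By \eqref{eq:green}, $S_rg\le2b^{-r/3}g^{2/3}$, with the power taken entrywise. So some $x'$ at distance $r$ from $x$ has $\sum_{z\in B}g(x',z)\le2Kb^{-r/3}$.

Consider the event that, during $[0,1]$, the only marks and arrows touching the path from $x$ to $x'$ are one recovery mark at each of its vertices other than $x$, followed by arrows along the path in order. Its probability is positive and depends only on $r$ and $d$. On it, $x'\in\zeta_1^x$, and $\zeta_1^{B\setminus\{x\}}$ equals the process run with the path deleted, which is independent of the event. For $t\ge1$, the conditional mean of $|\zeta_t^x\setminus\zeta_t^{B\setminus\{x\}}|$ is therefore at least
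\[
m_{t-1}-C\sum_{z\in B}(M_1g)(z,x')\ge1-CKb^{-r/3}.
\]
This is at least $\frac12$ for a suitable $r=r(K)$. For $t<1$, use the event that nothing touches $x$ during $[0,1]$.

\emph{Part 6).} Let $\gamma>0$ and $\lambda=\beta/\beta_c$. Let $h_t(B)=\E|\zeta_t^B|$ at rate $\beta_c$, while $\zeta^o$ and $m_t$ refer to rate $\beta$. The generator at rate $\beta$, minus $\lambda$ times the generator at rate $\beta_c$, is $1-\lambda$ times the recovery part. Differentiating $\E h_{\lambda(T-t)}(\zeta^o_t)$ in $t$ gives
\begin{equation}
m_T-h_{\lambda T}(\{o\})=\frac\gamma{\beta_c}\int_0^T\E\sum_{x\in\zeta^o_t}\Big[h_{\lambda(T-t)}(\zeta^o_t)-h_{\lambda(T-t)}(\zeta^o_t\setminus\{x\})\Big]dt. \label{eq:rate}
\end{equation}
Each bracket lies in $[0,C]$. For integer $t$, \eqref{eq:tg2} and part 1) give
\[
\E\sum_{x\in\zeta^o_t}\chi(x,\zeta^o_t)\le C\sum_{k\le t}m_km_{t-k+2}\,e^{-\kappa(t-k)}\le Cm_t,
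\]
and rounding up extends the resulting bound to real $t$. By Markov's inequality, at least $m_t/2$ points of $\zeta^o_t$, in expectation, have crowding below a constant. Part 5) bounds their brackets below. So the integrand in \eqref{eq:rate} lies between $cm_t$ and $Cm_t$. Divide by $e^{\phi T}$ and let $T\to\infty$. By (F1), $c\le\gamma/\phi\le C$. \qed

\end{document}
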